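# Hidden Teams Determine the Regret of Multi-armed Bandits with Non-equivalent Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which an agent plays ordered lists of $m$ out of $N$ arms, and the distribution of the observations depends arbitrarily on the unknown parameters of the listed arms. We obtain a finite-horizon lower bound by hiding a team of arms among look-alikes, and prove that it is tight in two senses. First, every nondegenerate compact continuous model has an explicit integer depth $\ell\le m$ such that regret $o(T)$ is attainable exactly when $T/N^{\ell}\to\infty$. Second, if the observations and the arm parameters take boundedly many values, the bound gives the optimal regret of every individual instance, up to logarithmic factors and an additive $\sqrt T$. Neither matching algorithm needs to know the model.

## 1 Introduction

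Bandits with multiple plays go back to [3]. Vorobev and Gusev [20] formulated a general version in which the order of the arms matters, the arms may interact, and the agent may see no more than the reward of the whole list. Their lower bound changes one arm at a time, and their algorithms treat rewards that are sums over slots. They note that at the opposite extreme each of the roughly $N^m$ lists has to be treated as a separate arm. This leaves open what happens between the two extremes, and which property of a model decides it.

Much of the later work imposes conditions under which arms can be compared one at a time. Examples are position-based models [16, 17], more general click models [18], uniformly identifiable factored rewards [21], and monotone bi-Lipschitz rewards [2]. Interactions between two types of arms were studied for teams of two [8, 14]. For adversarial rewards given by a link function of a sum, the exponent of $N$ is determined by the degree of the link [6].

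The general theories of structured bandits do not settle the question either. The optimal coefficient of $\log T$ [7, 12] can vanish in a model whose regret stays linear until $T\approx N^m$. Upper and lower bounds based on the decision-estimation coefficient [10, 11] are separated by the metric entropy of the model class, which here is proportional to $N$. The refinement in [5] avoids this entropy for convex classes, but our classes need not be convex.

In this paper, we answer the question for a fixed number of slots, without additivity, monotonicity or identifiability. Section 3 gives the lower bounds and Section 4 the algorithms. Together they yield two results.

* **A classification of models (Theorems 2 and 3).** The horizon at which learning becomes possible is always an integer power $N^\ell$, with no logarithmic factor. The exponent is determined by a condition on at most $2m$ arm parameters, and each of $1,\dots,m$ occurs.
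* **The regret of each instance (Theorems 1 and 4).** Suppose that the observations and the arm parameters take boundedly many values. Then the lower bound is tight on every instance and at every horizon, up to logarithms and $\sqrt T$. An agent that is told just the optimal mean reward nearly matches an agent that knows everything except the labels of the arms.

Several ingredients come from earlier work. The benchmark that knows an instance up to relabeling appears in [13, 19]. The two tests of our first algorithm are noisy analogues of Angluin's closedness and consistency tests [4], implemented by median elimination [9]. The second algorithm combines classical partition refinement with random subsamples of doubling sizes, as used in [15]. The depth is similar in spirit to the leap complexity of [1].

## 2 Problem Formalization

Let $S=\{1,\dots,m\}$ be the set of slots. A *model* consists of a parameter space $\mathbf A$, a set $\mathbf Z$ of environments, and a law $P_z(\bar a)$ on a Euclidean space for every $z\in\mathbf Z$ and $\bar a\in\mathbf A^m$. An observation $F\sim P_z(\bar a)$ yields the reward $U(F)$, where $U$ is known. The mean reward $\mu_z(\bar a)$ lies in $[0,1]$, and the centered reward is 1-sub-Gaussian. The environment represents whatever is unknown and common to all arms, such as the position bias. The formulation of [20] has a single environment. We usually omit $z$ from the notation.

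An *instance* is $\theta=(z,a_1,\dots,a_N)$. At step $t$ the agent chooses a list $\pi_t$ of $m$ different arms and sees an independent draw from $P(\bar a_{\pi_t})$, where $\bar a_\pi=(a_{\pi(1)},\dots,a_{\pi(m)})$. Put $\mu^*=\max_\pi\mu(\bar a_\pi)$, and $\Delta(\bar a)=\mu^*-\mu(\bar a)$ for every $\bar a\in\mathbf A^m$. The regret over a known horizon $T\ge2$ is
$$\mathbf{Reg}_T=\mathbb E\sum\nolimits_{t\le T}\Delta(\bar a_{\pi_t}).$$

We use two benchmarks. The *minimax regret* $\mathbf{Reg}^*(N,T)$ is the least worst-case regret of an agent that knows the model. The *informed regret* $\mathbf{Reg}^\circ(\theta,T)$ is the least regret of an agent that knows both the model and $\theta$, when the arms are relabeled by a uniformly random permutation. Clearly $\mathbf{Reg}^\circ(\theta,T)\le\mathbf{Reg}^*(N,T)$.

Arms with equal parameters are *twins*. A *context* $\kappa$ is a list with one empty slot, and $\kappa[j]$ is the list obtained by putting arm $j$ there. We write $d$ for the Hellinger distance, $d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. It bounds the total variation distance from above.

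## 3 Lower Bounds for Regret

Fix an instance and an integer $q\ge1$. A *$q$-disguise* consists of a set of *hidden* arms and, for each hidden arm $x$, a nonempty *crowd* $G_x$ of non-hidden arms. The crowds are disjoint. Each crowd carries at most $q$ parameter values, and each value $a$ present in $G_x$ occurs there $n_x(a)\ge16mq^m$ times.

A *mask* of a list $\pi$ is a vector obtained from $\bar a_\pi$ by replacing the parameter of every hidden arm with a value present in its crowd. For a list without hidden arms, the only mask is $\bar a_\pi$ itself. Define the *signal* and the *weight* of $\pi$ by
$$I(\pi)=\max_{\bar a}\,d^2\big(P(\bar a_\pi),P(\bar a)\big),\qquad W(\pi)=\max_{\bar a}\ \Delta(\bar a)\prod_{k:\ \pi(k)\text{ hidden}}n_{\pi(k)}(\bar a(k)),$$
where $\bar a$ ranges over the masks of $\pi$. The *gain* $g$ of the disguise is the minimum of $\Delta$ over all masks of all lists. If $g>0$, its *price* is
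$$\min\Big\{gT,\ \min_{\pi:\ I(\pi)>0}\frac{W(\pi)}{I(\pi)}\Big\}.\tag{1}$$
Let $\Psi_q(\theta,T)$ be the largest price of a $q$-disguise with positive gain, and zero if there is none.

**Theorem 1.** *For every model, instance, horizon and $q$,*
$$\mathbf{Reg}^\circ(\theta,T)\ge2^{-m-13}q^{-4m}\,\Psi_q(\theta,T).$$

Informally, an agent that does not look for the hidden arms loses $gT$. To find them through a list $\pi$, it must try each combination of crowd members about $1/I(\pi)$ times, and one pass over the combinations costs about $W(\pi)$. With one hidden arm and additive rewards, the second term of (1) is the crowd size times a regret-to-information ratio, minimized over slots. This is the form of Theorem 1 in [20]. When several hidden arms must be played together, their crowd sizes multiply.

To classify whole models, we use the following assumption.

**Assumption 1.** *Compactness condition:* (i) $\mathbf A$ and $\mathbf Z$ are compact metric spaces; (ii) $P_z(\bar a)$ is weakly continuous and $\mu_z(\bar a)$ is continuous in $(z,\bar a)$; (iii) $\mu_z(\bar b)>\mu_z(a,\dots,a)$ for some $z$, $\bar b$ and $a$.

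Condition (iii) only excludes models in which every list of identical arms is optimal.

A *scenario* consists of an environment, a target list of $m$ arms with parameters $\bar b\in\mathbf A^m$, a nonempty set of hidden arms in this list, and a *cover* value in $\mathbf A$ for each hidden arm. A *template* $\tau$ fills the slots with target arms, each used at most once, and with covers, which may be repeated. Let $\bar a_\tau$ be its parameter vector. Let $\bar a^0_\tau$ be the same vector with every hidden arm replaced by its cover.

The *gain* of the scenario is $\mu(\bar b)-\max_\tau\mu(\bar a_\tau^0)$. Its *order* is the least number of hidden arms in a template with $P(\bar a_\tau)\ne P(\bar a^0_\tau)$. The **depth** $\ell$ of the model is the largest order of a scenario with positive gain.

Such a scenario exists by (iii): hide all arms of $\bar b$ under the cover $a$. In any such scenario, the target list itself is a template whose two laws differ. Hence $1\le\ell\le m$.

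**Theorem 2.** *Under Assumption 1, there is $c>0$ such that $\mathbf{Reg}^*(N,T)\ge c\min\{T,N^\ell\}$ for all $N\ge17m^2$ and all $T$.*

If different parameter vectors give different laws, as assumed in [20], then $\ell=1$. In the following examples, only a Bernoulli reward is observed.

*Every depth occurs.* Let $\mathbf A=\{0,1\}$ and $\mu(x_1,\dots,x_m)=x_1\cdots x_r$. Hiding $r$ ones among zeros gives order $r$. No larger order is possible, because only $r$ slots matter, so $\ell=r$. The optimal coefficient of $\log T$ is nevertheless zero, since it suffices to try each list once.

*Depth differs from degree.* Let $\mathbf A=[0,1]$ and $\mu=(x_1+x_1x_2+\dots+x_1\cdots x_m)/m$. Suppose that a target $x$ has a larger mean than its covered version $y$, and take the first $k$ with $x_1\cdots x_k>y_1\cdots y_k$. Then $y_1\cdots y_{k-1}>0$ and $x_k>y_k$. Uncovering slot $k$ alone changes the mean, so $\ell=1$.

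*The exponent of $T$ need not be $1/2$ or $2/3$.* Let $m=2$, $\alpha\ge2$ and $\mu(x,y)=1/4+(xy+x^\alpha+y^\alpha)/6$. For large $N$, give two arms the value $t\in(0,1]$ and the others the value $0$. Hiding both good arms gives a price of order $\min\{t^2T,Nt^{2-2\alpha},N^2t^{-2}\}$, and hiding one gives no more. By Theorems 1 and 4, the minimax regret of this family of instances is $\min\{T,N^{1/\alpha}T^{1-1/\alpha},N\sqrt T\}$ up to logarithms.

**Proof of Theorem 1.** Fix a disguise with $g>0$ and price $\psi$. Put
$$\gamma=q^{-m},\qquad\delta=\gamma^2/64,\qquad M=2^{-m-10}\gamma^4\psi.$$
We may assume that the agent is deterministic. We tell it the set of labels of each group $G_x\cup\{x\}$ and the labels of all remaining arms. Within each group the labels stay uniformly random.

Independently for each hidden $x$, draw $\omega_x$ uniformly from the distinct values in $G_x$. Let $\mathbb P_1$ be the joint law of the labels, $\omega$ and the history in the true instance. Let $\mathbb P_0$ be their law when every hidden arm $x$ has parameter $\omega_x$.

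For each list, fix a mask attaining $W(\pi)$. Use a rule that depends, slot by slot, only on the identities of the hidden arms and the values of the other arms. Call step $t$ *matched* if $\pi_t$ contains a hidden arm and $\omega$ turns $\bar a_{\pi_t}$ into this mask. Define three counters:

* $Z_t=\sum_{s\le t}I(\pi_s)$;
* $Z_t'$ is the part of this sum over matched steps;
* $Y_t$ is the sum of $\Delta(\bar a_{\pi_s})$ over the steps $s\le t$ without hidden arms.

The regret is at least $\mathbb E_1Y_T$.

**Step 1.** Work under $\mathbb P_0$. Condition on $\omega$, on the value carried by each label, and on the history. The label of $x$ is then uniform among the $n_x(\omega_x)+1$ labels of its group that carry $\omega_x$, independently over $x$.

Let $\Delta_t\ge g$ be the value of $\Delta$ at the parameter vector played at step $t$. Let $\nu$ be the first $t$ with $\Delta_1+\dots+\Delta_t\ge M$. These quantities are fixed by the conditioning, and $\nu\le T$ because $M\le gT$. Each step contains a hidden arm with probability at most $\gamma/16$. Markov's inequality gives
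$$\mathbb P_0(Y_\nu<M/2)\le\gamma/8.\tag{2}$$

Fix $t$ and a nonempty set $K\subseteq S$, and consider the event that the hidden arms of $\pi_t$ occupy exactly the slots of $K$. On this event, the conditioning determines which hidden arms these are. It also determines $I(\pi_t)$, $W(\pi_t)$ and whether the step is matched. The event has probability at most $\prod_x1/n_x(\omega_x)$, the product being over these arms. If the step is matched, then
$$I(\pi_t)\le W(\pi_t)/\psi=\Delta_t\prod\nolimits_xn_x(\omega_x)/\psi.$$
Summing over $K$ and $t<\nu$ yields $\mathbb E_0Z'_{\nu-1}\le2^mM/\psi$. Therefore
$$\mathbb P_0(Z'_{\nu-1}>\gamma\delta/2)\le\gamma/8.\tag{3}$$

**Step 2.** Let $\zeta$ be the first $t\le T$ with $Z_t>\delta$, and $\zeta=\infty$ if there is none. Set
$$E=\{Y_{\min(\zeta,T)}<M/2\},\qquad E'=E\cap\{\zeta=\infty\text{ or }Z'_\zeta>\gamma\delta/2\}.$$
If $E'$ holds and $Y_\nu\ge M/2$, then $\zeta<\nu$, so the event in (3) holds. Thus $\mathbb P_0(E')\le\gamma/4$.

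Fix the labels and $\omega$, and cut the history just before the observation of step $\zeta$. The cut history determines $E'$. Along it, the squared Hellinger distances between the two observation laws sum to at most $\delta$. Backward induction, using $(1-u/2)(1-v/2)\ge1-(u+v)/2$, shows that the two laws of the cut history have affinity $\int\sqrt{d\mathbb P_0\,d\mathbb P_1}\ge1-\delta/2$. Their total variation distance is at most $\sqrt\delta=\gamma/8$. Hence $\mathbb P_1(E')\le3\gamma/8$.

Under $\mathbb P_1$, the vector $\omega$ is independent of the labels and the history. Each step with a hidden arm is therefore matched with conditional probability at least $\gamma$. When $\zeta<\infty$, the ratio $Z'_\zeta/Z_\zeta\in[0,1]$ has conditional mean at least $\gamma$, so it is at least $\gamma/2$ with probability at least $\gamma/2$. It follows that $\mathbb P_1(E')\ge\gamma\,\mathbb P_1(E)/2$. Thus $\mathbb P_1(E)\le3/4$ and $\mathbb E_1Y_T\ge M/8$. ∎

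**Proof of Theorem 2.** Take a scenario of order $\ell$ and gain $g_0>0$. Form an instance from the target arms and, for each hidden arm, a crowd of $n=\lfloor N/m\rfloor-1$ copies of its cover. Give the remaining arms any of the cover values. Since $n\ge\max\{16m,N/(2m)\}$, this is a 1-disguise.

Every list corresponds to a template, and $\mu^*\ge\mu(\bar b)$, so the gain of the disguise is at least $g_0$. A list with $I(\pi)>0$ contains at least $\ell$ hidden arms, and hence $W(\pi)/I(\pi)\ge g_0n^\ell/2$. Theorem 1 completes the proof. ∎

## 4 Optimal Algorithms

### 4.1 Compact models

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a strategy, using only $\epsilon,m,N,T$ and $U$, with the following property. For every model satisfying Assumption 1 there is a constant $C$ such that $\mathbf{Reg}_T\le8\epsilon T$ on all instances whenever $T\ge CN^\ell$. Consequently, along any sequence of pairs $(N,T)$ with $N\ge17m^2$,*
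$$\mathbf{Reg}^*(N,T)=o(T)\iff T/N^\ell\to\infty.$$

Let $\varphi_0=U$, and let $\varphi_1,\varphi_2,\dots$ enumerate the functions $(1+\cos\langle u,\cdot\rangle)/2$ and $(1+\sin\langle u,\cdot\rangle)/2$ with rational $u$. The means $\mu^i(\bar a)=\int\varphi_i\,dP(\bar a)\in[0,1]$ are continuous and determine $P(\bar a)$. We write $\mu^i(\pi)$ for $\mu^i(\bar a_\pi)$.

The algorithm has integer parameters $r\le m$ and $p\ge m$, and it grows a set $H$ of *helpers*. A *candidate* is a pair $(j,X)$, where $j\notin H$ and $X$ is a set of at most $r-1$ other arms outside $H$. There are at most $N^r$ candidates. For $h\in H$, put
$$\rho_X(j,h)=\max_{i\le p}\max_\kappa|\mu^i(\kappa[j])-\mu^i(\kappa[h])|,$$
where $\kappa$ ranges over the contexts filled from $(H\cup X)\setminus\{h\}$. The *score* of a candidate is the larger of two numbers:

1. the $p$-th smallest of the values $\rho_\varnothing(j,h)$, $h\in H$;
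2. $\max_{h\in H}\big(\rho_X(j,h)-\rho_\varnothing(j,h)\big)$.

The first is large when few helpers resemble $j$. The second is large when $X$ exposes a difference that the helpers miss.

> **Algorithm 1** (parameters $r,p,\epsilon$)
>
> 1. Let $H$ consist of any $\min\{p,N\}$ arms.
> 2. For $t=1,2,\dots$, while some arm lies outside $H$:
>    * With error probability $\epsilon2^{-t}$, find a candidate $(j,X)$ whose score is within $1/(4p)$ of the largest, and estimate its score to within $1/(8p)$.
>    * If the estimate is at least $5/(8p)$, add $j$ and $X$ to $H$. Otherwise leave the loop.
> 3. With error probability $\epsilon$, estimate the mean rewards of all lists of helpers to within $\epsilon/2$. Return the empirically best list.

**Proof of Theorem 3.** With probability at least $1-2\epsilon$, no error occurs. In that case every added candidate has score at least $1/(2p)$, and all scores are below $1/p$ when the loop ends. On this event we prove three claims.

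* *Step A.* Iteration $t$ takes $O(N^r)$ plays, with a constant depending only on $m,p,\epsilon,t$.
* *Step B.* The number of iterations is bounded in terms of the model and $p$.
* *Step C.* If $r=\ell$ and $p$ is large in terms of the model and $\epsilon$, then some list of the final helpers is $\epsilon$-optimal.

The strategy runs Algorithm 1 for every $r\in S$ and every $m\le p\le\log_2T$, interrupting each run after $\epsilon T2^{-p}/m$ plays. It then plays each returned list $\lfloor\epsilon T/(m\log_2T)\rfloor$ times and commits to the empirically best one. At most $2\epsilon T$ steps precede the commitment.

Fix $p$ as in Step C. If $T\ge CN^\ell$ with $C$ large, Steps A and B show that the run $(\ell,p)$ finishes and returns a $2\epsilon$-optimal list with probability at least $1-2\epsilon$. The chosen list is then $3\epsilon$-optimal with probability at least $1-3\epsilon$. This gives regret at most $8\epsilon T$. The equivalence follows from Theorem 2. ∎

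**Proof of Step A.** A score is a 4-Lipschitz function, in the maximum norm, of at most $(p+1)(|H|+m)^m$ means, and $|H|\le p+mt$. It can therefore be estimated to within $\eta$, with error probability $\beta$, in $O(\eta^{-2}\log(2/\beta))$ plays.

We apply median elimination [9]. At stage $i\ge1$, estimate each surviving score to within $\eta_i=(3/4)^i\eta/6$, with error probability $\beta_i=2^{-i}\beta/3$. Keep the better half, rounding up. Except with probability $3\beta_i$, the best survivor and more than half of all survivors are estimated correctly. In that case the best surviving score falls by at most $2\eta_i$.

The last survivor is thus within $\eta$ of the maximum with probability at least $1-\beta$. For fixed $\eta$ and $\beta$, the number of plays is $O(N^r\sum_ii(8/9)^i)=O(N^r)$. ∎

**Proof of Step B.** By uniform continuity, $\mathbf A$ has a partition into $Q<\infty$ cells such that moving all parameters within their cells changes each $\mu^i$, $i\le p$, by at most $1/(8p)$. This holds uniformly in $z$.

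Suppose that the first number in the score of an added candidate is at least $1/(2p)$. Then the cell of $j$ contains fewer than $p$ helpers. This happens at most $pQ$ times.

Otherwise, $\rho_X(j,h)\ge\rho_\varnothing(j,h)+1/(2p)$ for some $h$. Let $\kappa$ attain $\rho_X(j,h)$. From now on, all arms of $\kappa$ are helpers. Consider a later iteration of this kind whose arms $j',h'$ lie in the cells of $j,h$ respectively. If $\kappa$ contains $h'$, replace it by $h$. The resulting context is admissible for $\rho_\varnothing(j',h')$. Evaluating each quantity at its own iteration, we get
$$\rho_\varnothing(j',h')\ge\rho_X(j,h)-\tfrac1{4p}\ge\rho_\varnothing(j,h)+\tfrac1{4p}.$$
Since $\rho\le1$, each ordered pair of cells accounts for at most $4p+1$ iterations. ∎

**Proof of Step C.** Scenarios with gain at least $\epsilon/2$ form a compact set, and each has order at most $\ell$. Hence there are $i_0$ and $\delta_0>0$ such that each of them has a template $\tau$ with at most $\ell$ hidden arms and
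$$\max_{i\le i_0}|\mu^i(\bar a_\tau)-\mu^i(\bar a^0_\tau)|\ge\delta_0.\tag{4}$$
Take a partition into $Q_0$ cells as in Step B, now for $i\le i_0$ and with tolerance $\xi=\min\{\delta_0/4,\epsilon/2\}$. Let $p>\max\{i_0,\,2mQ_0,\,4m/\delta_0\}$.

Let $\pi^*$ be an optimal list. We may assume that it contains a non-helper. Each non-helper $j$ in $\pi^*$ has $p$ helpers $h$ with $\rho_\varnothing(j,h)<1/p$, and these satisfy $\rho_X(j,h)<2/p$ for every admissible $X$. Some $2m$ of them share a cell, and at least $m$ of those lie outside $\pi^*$. Call the latter the *doubles* of $j$.

Form the scenario with target $\pi^*$ in which the non-helpers are hidden and each is covered by the parameter of one of its doubles. Given a template $\tau$, build a list $\pi$ by representing each cover by a double of the corresponding arm. Build $\pi^0$ by also replacing each hidden arm with one of its doubles. At most $m$ doubles are needed, so they can all be different. Slot by slot, $\pi$ and $\pi^0$ lie in the same cells as $\bar a_\tau$ and $\bar a_\tau^0$.

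If $\tau$ has at most $\ell$ hidden arms, replacing them one at a time gives $|\mu^i(\pi)-\mu^i(\pi^0)|\le2m/p$. The left side of (4) is then at most $2m/p+2\xi<\delta_0$. Hence the gain of the scenario is below $\epsilon/2$, which means that $\mu(\bar a^0_\tau)>\mu^*-\epsilon/2$ for some template. The corresponding list $\pi^0$ consists of helpers and is $\epsilon$-optimal. ∎

### 4.2 Individual instances

**Assumption 2.** *Finiteness condition:* observations lie in a finite set $\mathcal Y$, rewards lie in $[0,1]$, and the arms of the instance carry at most $q$ distinct parameter values.

The values, their multiplicities and the laws they induce are unknown. They may depend on $N$ and $T$, and the gaps may be arbitrarily small. Assumption 1 is not needed here.

**Theorem 4.** *Under Assumption 2, the following strategies exist. They use $m,q,N,T,\mathcal Y,U$ and one further number, and no other information about the model.*

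*(i) A strategy that is given $\mu^*$ and satisfies, on every instance $\theta$,*
$$\mathbf{Reg}_T\le C\big(\Psi_q(\theta,T)+\sqrt T\big)\log^{3m+4}(NT).$$

*(ii) A strategy that is given $B\ge\sqrt T$ and satisfies $\mathbf{Reg}_T\le CB\log^{3m+4}(NT)$ on every instance with $\Psi_q(\theta,T)\le B$.*

*The constant $C$ depends only on $m$, $|\mathcal Y|$ and $q$, and is polynomial in $q$.*

By Theorem 1, strategy (i) competes with the informed agent on each instance. Now take any class of instances that satisfies Assumption 2 and is closed under relabeling. Part (ii) shows that its minimax regret is $\sup_\theta\Psi_q(\theta,T)$, up to logarithms and $\sqrt T$.

Both strategies repeat one procedure. Its constants are
$$J=\lceil\log_2N\rceil+1,\qquad c_0=128mq^4,\qquad\Gamma=16mq^{m+1}J,\qquad s=qc_0\Gamma,$$
$$L=(|\mathcal Y|+3)\ln(2T),\qquad\Lambda_0=12(2qs)^m,\qquad\Lambda=192m^2q^2L\Lambda_0.$$
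The procedure receives numbers $w$ and $B$. The *loss* of a parameter vector, or of a list with this vector, is $D(\bar a)=w-\mu(\bar a)$.

The arms are put in a random order. *Level* $i\in\{0,\dots,J-1\}$ consists of the first $\min\{2^i,N\}$ arms. Some arms are *pinned*, and the unpinned arms of each level are partitioned into *classes*. A class is *large* if it has more than $s$ arms. An arm is *named* if it is pinned or belongs to a class that is not large.

A *pattern* $\sigma$ assigns to each slot either a large class or a single named arm. We identify it with the set of lists that respect this assignment, and consider only nonempty patterns. We put $D(\sigma)=\sum_{\pi\in\sigma}D(\bar a_\pi)$.

> **Algorithm 2** (parameters $w,B$)
>
> 1. Draw the order. Start with one class on each level and no pinned arms.
> 2. For each pattern $\sigma$:
>    * Play uniformly random lists of $\sigma$ until the average $\hat D$ of $w-U(F)$ over the $t$ plays made satisfies $\hat D\ge3\sqrt{L/t}$.
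>    * Play every list of $\sigma$ exactly $n_\sigma=\lfloor\Lambda B/(|\sigma|\hat D)\rfloor$ times and record its empirical law.
> 3. Consider each pattern with $n_\sigma\ge1$, each of its slots holding a class $C$, and each context $\kappa$ obtained by emptying that slot in a list of $\sigma$. Join $j,j'\in C\setminus\kappa$ if the empirical laws of $\kappa[j]$ and $\kappa[j']$ are within Hellinger distance $2\sqrt{L/n_\sigma}$.
> 4. If one of these graphs is disconnected, pin the arms of its context. Split the rest of $C$ into one component and its complement, and split the lower-level classes inside $C$ in the same way. Go to line 2.
> 5. Otherwise, among patterns consisting of named arms with $n_\sigma\ge1$, return the list that maximizes its empirical mean reward minus $\sqrt{L/n_\sigma}$, together with this maximum $v$.

**Proof of Theorem 4.** A *batch* is either one sequence of random plays in line 2 or the $n_\sigma$ plays of one list. At most $T$ batches are started.

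For the empirical law $\hat P$ of $n$ observations, the method of types gives $\mathbb P(\mathrm{KL}(\hat P\|P)\ge x)\le(n+1)^{|\mathcal Y|}e^{-nx}$. Also $d^2\le\mathrm{KL}$. Together with Hoeffding's inequality and a union bound, this shows that with probability at least $1-1/T$, every empirical mean or law based on $n$ plays of a batch is within $\sqrt{L/n}$ of the true one. We work on this event, and charge each random play its conditional expected regret.

Suppose that the parameters of a run satisfy, for some $\epsilon$,
$$B\ge\sqrt T,\qquad B/T\le\epsilon\le2,\qquad\mu^*+\epsilon\le w\le\mu^*+5\epsilon.\tag{5}$$
Then every list has loss at least $\epsilon\ge1/B$. We prove three claims.

* *Step A.* The run has regret $O(BLJ^{3m+1})$. At its end, any two lists of a pattern $\sigma$ satisfy
$$d^2\big(P(\bar a_\pi),P(\bar a_{\pi'})\big)\le\frac{D(\sigma)}{\Lambda_0B}.\tag{6}$$
* *Step B.* With probability at least $1/2$ the random order is typical, in a sense defined below. In that case the final classes define a $q$-disguise in which every mask is the parameter vector of a list of named arms.
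* *Step C.* If the order is typical and $\Psi_q(\theta,T)\le B$, then $\mu^*-2\epsilon\le v\le\mu^*$.

A *phase* consists of $\lceil2\log_2T\rceil$ runs with the same parameters and independent orders, and keeps the result with the largest $v$. It contains a typical order except with probability $T^{-2}$. The returned list always has mean reward at least $v$.

For (i), run phases with $B=\sqrt T,2\sqrt T,4\sqrt T,\dots$, $\epsilon=B/T$ and $w=\mu^*+\epsilon$. Commit to the returned list as soon as $v\ge\mu^*-2\epsilon$. By Step C, this happens with $B\le2\max\{\Psi_q,\sqrt T\}\le2T$. The commitment costs at most $2B$.

For (ii), we may assume $B\le T$. Start with $\epsilon=1$ and $w=2$. After each phase, set $w\leftarrow v+5\epsilon/2$ and halve $\epsilon$. By Step C, this preserves the bounds on $w$ in (5). When $\epsilon<B/T$, commit to the last returned list, at a cost of at most $4B$.

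In both cases there are $O(\log^2T)$ runs, and the failure events contribute $O(1)$. Step A gives the stated bounds. ∎

**Proof of Step A.** Twins are always joined in line 3. The following two properties therefore hold throughout the run:

* Unpinned twins on one level share a class of that level.
* Each class is contained in a class of every higher level.

Each split separates two values that shared a class on some level. So there are at most $q^2J$ splits and at most $mq^2J$ pinned arms. At any time there are at most $qJ$ classes, $O(J^2)$ named arms and $O(J^{2m})$ patterns.

Let $\bar D=D(\sigma)/|\sigma|$. The stopping rule in line 2 gives $2\hat D/3\le\bar D\le4\hat D/3$. The random plays stop within $16L/\bar D^2+1$ steps, so they cost at most $16LB+1$. The remaining plays of $\sigma$ cost at most $n_\sigma D(\sigma)\le4\Lambda B/3$. Since $\Lambda=O(LJ^m)$, the regret bound follows.

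Suppose that $n_\sigma\ge1$ at the end of the run, and put $\eta=\sqrt{L/n_\sigma}$. Joined arms give true laws within $4\eta$, and twins give equal laws. Each graph is connected and involves at most $q$ values. Hence two lists of $\sigma$ that differ in one slot have laws within $4q\eta$.

Since $s\ge3m$, any two lists of $\sigma$ are connected by at most $2m$ such changes, through a list that uses fresh arms in all slots holding a class. Their squared distance is thus at most $64m^2q^2L/n_\sigma$. As $n_\sigma\ge\Lambda B/(3D(\sigma))$, this gives (6). If $n_\sigma=0$, the right side of (6) exceeds 2. ∎

**Proof of Step B.** Let $N_a$ be the number of arms with value $a$ in the instance. For a value $b$, let $I_b$ be the lowest level with at least $\min\{N,16mq^2N/N_b\}$ arms. It has at most $32mq^2N/N_b$ arms. Let $X_{ab}$ count the arms of value $a$ in $I_b$. Call the order *typical* if
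$$X_{ab}\le c_0\frac{N_a}{N_b}\ \text{ for all }a,b,\qquad X_{ab}\ge\min\Big\{N_a,\,2m\frac{N_a}{N_b}\Big\}\ \text{ whenever }N_a\ge N_b.\tag{7}$$

Each upper bound fails with probability at most $1/(4q^2)$, by Markov's inequality. A lower bound is automatic if $I_b$ contains all arms. Otherwise $X_{ab}$ is hypergeometric, with mean at least $16mq^2N_a/N_b$ and variance at most its mean. Chebyshev's inequality then bounds the failure probability by $1/(4q^2)$. So the order is typical with probability at least $1/2$.

Assume (7) and consider the end of the run. A value is *available* if at least $m$ named arms carry it. Hide every unnamed arm whose value is not available, and call the values of these arms *hidden*.

Let $b$ be a hidden value. By (7), $I_b$ contains either all hidden arms of value $b$ or at least $m$ of them. They lie in one large class $C_b$ of that level. Let $b^+$ maximize $N_a$ among the values $a$ present in $C_b$. We need three facts.

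**(a)** *If $a$ is present in $C_b$ and $N_a\ge\Gamma N_b$, then $C_b$ contains at least $m$ arms of value $a$.* Indeed, $X_{ab}\ge\Gamma$, and at most $mq^2J$ arms are pinned.

**(b)** *If a hidden value $a$ is present in $C_b$ and $N_a\ge N_b$, then $C_a\subseteq C_b$.* This follows from $I_a\subseteq I_b$ and the two properties in Step A.

**(c)** *We have $N_{b^+}>\Gamma N_b$, and $b^+$ is available.* The inequality follows from $s<|C_b|\le qc_0N_{b^+}/N_b$. If $b^+$ were not available, it would be hidden, since $N_{b^+}>m$. By (b), $C_b$ would then contain the value $(b^+)^+$, whose multiplicity is larger still. This is a contradiction.

Let $M_b$ be the set of available values $a$ present in $C_b$ with $N_a\ge\Gamma N_b$. It contains $b^+$. Give each hidden arm of value $b$ a crowd with $\lfloor N_a/(qN_b)\rfloor$ arms of each value $a\in M_b$. This number is at least $16mq^m$ and at least $N_a/(2qN_b)$. In total at most $N_a$ arms of value $a$ are required, so the crowds can be disjoint. We have obtained a $q$-disguise.

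In a mask, every unavailable value belongs to a named arm of the original list. The available values can be represented by different named arms. So each mask is the vector of a list of named arms. ∎

**Proof of Step C.** Suppose that every list of named arms has $\Delta>\epsilon$. The disguise of Step B then satisfies $gT>\epsilon T\ge B$. We show that $W(\pi)>B\,I(\pi)$ for every list $\pi$ with a hidden arm. This will contradict $\Psi_q(\theta,T)\le B$.

Let $K$ be the set of slots of $\pi$ holding hidden arms, and let $b_k$, $k\in K$, be their values. Let $\sigma$ be the pattern with $C_{b_k}$ in each slot $k\in K$ and with different named twins of the arms of $\pi$ in the other slots. Say that a vector is *realized* in a pattern if it belongs to one of its lists. The vector $\bar a_\pi$ is realized in $\sigma$, and by (a) so is every mask of $\pi$. Thus (6) gives
$$I(\pi)\le\frac{D(\sigma)}{\Lambda_0B}.\tag{8}$$

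It remains to bound $D(\sigma)$ by $W(\pi)$. Among the vectors realized in $\sigma$, let $\bar a^*$ maximize
$$V(\bar a)=D(\bar a)\prod\nolimits_{k\in K}N_{\bar a(k)}/N_{b_k}.$$
At most $q^m$ vectors are realized, so (7) gives
$$D(\sigma)\le(qc_0)^mV(\bar a^*).\tag{9}$$

We turn $\bar a^*$ into a mask. Let $K'=\{k\in K:\bar a^*(k)\notin M_{b_k}\}$. For $k\in K'$, put $e_k=b_k$ if $N_{\bar a^*(k)}<\Gamma N_{b_k}$, and $e_k=\bar a^*(k)$ otherwise. In the second case $e_k$ is unavailable and has at least $\Gamma$ arms, so it is hidden and $C_{e_k}$ contains at least $m$ of its arms. In both cases, (b) and (c) give
$$C_{e_k}\subseteq C_{b_k},\qquad N_{\bar a^*(k)}\le\Gamma N_{e_k}<N_{e_k^+},\qquad e_k^+\in M_{b_k}.\tag{10}$$
Let $\bar a'$ be $\bar a^*$ with $e_k^+$ in every slot $k\in K'$. This is a mask of $\pi$.

We claim that $D(\bar a')\ge D(\bar a^*)/2$. Take a list of $\sigma$ with vector $\bar a^*$. Replace its arms by twins, one at a time, so that the slots of $K\setminus K'$ hold named arms and each slot $k\in K'$ holds an arm of $C_{e_k}$. Whenever a replacement is needed, at least $m$ suitable twins exist. Let $\sigma'$ be the pattern with $C_{e_k}$ in the slots of $K'$ and the named arms of this list elsewhere.

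By (a), both $\bar a^*$ and $\bar a'$ are realized in $\sigma'$. By (a) and (10), every vector realized in $\sigma'$ is also realized in $\sigma$. Summing over these vectors, and using (7), the maximality of $\bar a^*$ and (10), we obtain
$$D(\sigma')\le\sum_{\bar a}D(\bar a)\prod_{k\in K'}\frac{c_0N_{\bar a(k)}}{N_{e_k}}\le q^mD(\bar a^*)\prod_{k\in K'}\frac{c_0N_{\bar a^*(k)}}{N_{e_k}}\le s^mD(\bar a^*).$$
Mean rewards differ by at most the Hellinger distance. Since $D(\bar a^*)\ge1/B$, inequality (6) yields
$$|D(\bar a')-D(\bar a^*)|^2\le\frac{s^mD(\bar a^*)}{\Lambda_0B}\le\frac{D(\bar a^*)^2}4,$$
which proves the claim.

As $\bar a'$ is a mask, $\Delta(\bar a')>\epsilon$, so $D(\bar a')\le6\Delta(\bar a')$ by (5). Hence, by (10),
$$W(\pi)\ge\Delta(\bar a')\prod_{k\in K}\frac{N_{\bar a'(k)}}{2qN_{b_k}}\ge\frac{V(\bar a^*)}{12(2q)^m}.$$
Together with (8) and (9), this gives $I(\pi)\le W(\pi)/(\Gamma^mB)$, the desired contradiction.

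Some list of named arms therefore has $\Delta\le\epsilon$ and $D\le6\epsilon$. It is played $n\ge\Lambda B/(18\epsilon)$ times, so $\sqrt{L/n}\le\epsilon/2$. Its lower confidence bound is at least $\mu^*-2\epsilon$. No lower confidence bound exceeds $\mu^*$. ∎

## 5 Conclusion

For a fixed number of slots, the difficulty of non-equivalent multiple plays is governed by teams that can hide among other arms. The number of hidden arms that must be played together determines the learning threshold of every nondegenerate compact continuous model. With finite observations and boundedly many parameter values, the price of the best disguise also determines the regret of each instance, up to logarithms and $\sqrt T$.

Two questions remain open. The constant of Theorem 3 comes from compactness, so we do not obtain the rate beyond the threshold when all arms may have different parameters. Our constants also grow rapidly with $m$, and we do not determine the optimal dependence on the number of slots.
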